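# LOGARITHMIC RATES FOR HÖLDER MONOTONE VARIATIONAL INEQUALITIES IN $C(\Omega)$ SPACES AND $C^*$-ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be the self-adjoint part of a $C^*$-algebra, such as $C(\Omega)$, $L_\infty$, $c_0$, or the Hermitian matrices with the operator norm. Let $A:E\to E^*$ be monotone and Hölder continuous on $E$, with exponent $\nu\in(0,1]$. We prove that, on any bounded convex set, a gradient projection recursion with a variable metric reduces the Minty gap of the variational inequality to $O((\log N)^{-\nu})$ after $N$ evaluations of $A$. The constant does not depend on $E$. For $\nu<1$ this rate is optimal: no deterministic method does better on the unit ball of any nonreflexive Banach space. For Lipschitz maps we prove a lower bound of order $(\log N)^{-2}$. We also show that $A$ maps bounded sets to relatively weakly compact sets. Applications to zeros, complementarity problems and saddle points are given.

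2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 46L05, 90C60.

*Key words and phrases.* Variational inequality, monotone map, nonreflexive Banach space, oracle complexity, weak compactness.

## 1. Introduction

Throughout, $E$ is a real Banach space with closed unit ball $B_E$, and $\langle x,g\rangle$ is the value of $g\in E^*$ at $x\in E$. For $k>0$ and $0<\nu\le1$, we call a map $A:E\to E^*$

* *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in E$;
* *$(k,\nu)$-Hölder* if $\|Ax-Ay\|\le k\|x-y\|^\nu$ for all $x,y\in E$.

The case $\nu=1$ is that of $k$-Lipschitz maps. For a nonempty convex set $C\subset E$, the variational inequality $VI(C,A)$ asks for $u\in C$ with $\langle v-u,Au\rangle\ge0$ for all $v\in C$. The error of $x\in C$ is measured by the *Minty gap*
$$\operatorname{Gap}(x)=\sup_{v\in C}\langle x-v,Av\rangle .$$
For continuous monotone maps, the gap is nonnegative and vanishes exactly at the solutions.

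The extragradient method of Korpelevich [13] solves monotone Lipschitz problems in Euclidean space. Nadezhkina and Takahashi [18] gave a strongly convergent version in Hilbert space. In 2-uniformly convex and uniformly smooth spaces, Iiduka and Takahashi [11] studied the gradient projection recursion
$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)\tag{1.1}$$
for inverse strongly monotone maps, where $J$ is the duality map and $\Pi_C$ is the generalized projection. Nakajo [19] and Liu and Kong [14] reached monotone Lipschitz maps in the same spaces.

Ezea and Agbo [4] describe the aims of this line of work. Two of them are to assume only monotonicity and Lipschitz continuity, and to work in more general, ideally arbitrary, Banach spaces. Their shrinking projection theorem, which also treats fixed point constraints, still needs 2-uniform convexity and uniform smoothness.

Some restriction on the space is unavoidable. On $\ell_1$, consider the skew operator of Gossez [5],
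$$(Ax)_i=\sum_{l>i}x_l-\sum_{l<i}x_l ,$$
and let $C$ be the set of probability vectors. Then $\langle x-e_i,Ae_i\rangle\to1$ for each $x\in C$, so every point has gap at least $1$.

The other classical nonreflexive norms are the supremum norm and the operator norm. The usual convergence proofs rest on a strongly convex Lyapunov functional. However, a function that is 1-strongly convex for the norm of $\ell_\infty^d$ varies by at least $d/2$ on the cube (see [25]). Accordingly, the mirror-prox method [20] gives only the bound $O(d/N)$ there, which is empty in infinite dimensions. This leads to the following question.

**(Q)** Can monotone variational inequalities be solved in the supremum norm and the operator norm at a rate independent of the dimension? If so, what is the best rate?

We prove the following.

**Theorem.** *Let $0<\nu\le1$.*

(a) *Let $E$ be the self-adjoint part of a $C^*$-algebra, let $A:E\to E^*$ be monotone and $(k,\nu)$-Hölder, and let $C$ be nonempty and convex with diameter at most $D$. After $N\ge2$ evaluations of $A$, recursion (3.3) gives a point with gap at most $c_\nu kD^{1+\nu}(\log N)^{-\nu}$. Here $c_\nu$ depends only on $\nu$.*

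(b) *On the unit ball of any nonreflexive Banach space, every deterministic method with $N\ge15$ evaluations has worst-case gap, over monotone $(1,\nu)$-Hölder maps, at least of order $(\log N)^{-\nu}$ if $\nu<1$, and at least of order $(\log N)^{-2}$ if $\nu=1$.*

(c) *Every map $A$ as in* (a) *sends bounded sets to relatively weakly compact sets.*

**Remark 1.1.** We relate these statements to earlier work.

1. Recursion (3.3) is (1.1) with the Lyapunov functional replaced by a quadratic form built from the observed values of $A$. This idea comes from the adaptive gradient methods of Duchi, Hazan and Singer [3] and of McMahan and Streeter [16]. See [2] for adaptive steps in variational inequalities. The standard estimates give no decay when the observed values have disjoint supports. Our main new ingredient, Proposition 3.1, shows that monotonicity limits this behaviour. We know of no published dimension-free rate for the class in (a).

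2. For the gradient of a convex function, the conditional gradient method has rate $N^{-\nu}$ in every norm [22]. By (b), general monotone maps are exponentially harder. Conditional gradient iterations for monotone maps on compact sets were recently analysed by Hough [10] and Harks [9]. The $\ell_1$ example shows that no rate for monotone maps can hold uniformly over all norms. Loginov et al. [15] study $\ell_1$ balls with Euclidean Lipschitz constants, which is a different class.

3. Part (c) is a nonlinear version of theorems of Grothendieck [6] and Akemann [1] on linear maps from these spaces to their duals. For uniformly continuous derivatives of functions on $c_0$, compactness was proved by Hájek [8].

4. For $\nu=1$, our bounds do not determine the optimal power of $\log N$; they place it between $1$ and $2$. We estimate the gap, rather than the distance to a solution, because exact solutions need not exist in these spaces. Fixed point constraints are not considered.

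## 2. Preliminaries

We write $c$ for positive absolute constants and $c_\nu$ for positive constants depending only on $\nu$. Their values may change from line to line.

**Definition 2.1.** A *$C^*$-space* is the real Banach space $E$ of self-adjoint elements of a $C^*$-algebra $\mathcal A$. Elements $u_1,\dots,u_m\in E$ form a *flat family* if
$$\Big\|\sum_j\theta_ju_j\Big\|\le\max_j|\theta_j|\qquad\text{for all }\theta\in\mathbb R^m .$$

The real spaces $C(\Omega)$, $L_\infty$ and $c_0$ are $C^*$-spaces. As a real space, $\mathcal A$ itself is 2-isomorphic to the self-adjoint part of $\mathcal A\oplus\mathcal A$. Our estimates therefore transfer to $\mathcal A$ with other constants.

The dual $E^*$ consists of the Hermitian functionals on $\mathcal A$. Each $h\in E^*$ has a Jordan decomposition $h=h^+-h^-$ into positive functionals with $\|h\|=\|h^+\|+\|h^-\|$. We put $|h|=h^++h^-$. On $C(\Omega)$, this is the total variation measure.

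We use three known results.

**Lemma 2.2** (Ricard [24]). *For every $C^*$-space $E$ there are a complex Hilbert space $H$ and a map $\Psi:B_{E^*}\to H$ such that, for all $g,h\in B_{E^*}$,*
$$\|\Psi g-\Psi h\|^2\le c\|g-h\|,\qquad \|g-h\|\le c\|\Psi g-\Psi h\| .$$

Here $\Psi$ is the Mazur map from $\mathcal A^*=L_1(\mathcal A^{**})$ to $L_2(\mathcal A^{**})$.

**Lemma 2.3** (Pfitzner [23]). *Let $E$ be a $C^*$-space, and let $Z\subset E^*$ be bounded but not relatively weakly compact. Then there are $\varepsilon>0$, $h_j\in Z$ and pairwise orthogonal $u_j\in B_E$ such that $\langle u_j,h_j\rangle\ge\varepsilon$ for all $j\ge1$.*

Pairwise orthogonal elements of $B_E$ form flat families.

**Lemma 2.4** (James [12]). *If $E$ is nonreflexive, there are sequences $e_i\in B_E$ and $g_l\in2B_{E^*}$ such that $\langle e_i,g_l\rangle=1$ for $l\le i$ and $\langle e_i,g_l\rangle=0$ for $l>i$.*

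The next lemma is a quantitative disjointification. Its proof is the sequential "gentle measurement" argument of quantum information theory; compare [26].

**Lemma 2.5.** *Let $E$ be a $C^*$-space, $w_1,\dots,w_m\in B_E$ and $h_1,\dots,h_m\in B_{E^*}$. There is a flat family $u_1,\dots,u_m$ such that*
$$|\langle w_j-u_j,h_j\rangle|\le2\sum_{l>j}\big(|h_j|(w_l^2)\big)^{1/2}\qquad(1\le j\le m).$$

*Proof.* We compute in the unital algebra $\mathcal A^{**}$. Put
$$b_l=(1-|w_l|)^{1/2},\qquad a_j=b_{j+1}\cdots b_m,\qquad a_m=1,\qquad u_j=a_j^*w_ja_j .$$
Since $b_l-1\in\mathcal A$, we have $u_j\in E$. Also $a_j^*|w_j|a_j=a_j^*a_j-a_{j-1}^*a_{j-1}$, so $\sum_ja_j^*|w_j|a_j\le1$. For $|\theta_j|\le1$ we have $-|w_j|\le\theta_jw_j\le|w_j|$. Hence the family is flat.

For a positive functional $\rho$, write $\|a\|_\rho=\rho(a^*a)^{1/2}$. Then $\|ba\|_\rho\le\|b\|\|a\|_\rho$. From
$$1-a_j=\sum_{l>j}b_{j+1}\cdots b_{l-1}(1-b_l),\qquad (1-b_l)^2\le w_l^2,$$
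we get $\|1-a_j\|_\rho\le\sum_{l>j}\rho(w_l^2)^{1/2}$.

Finally, $w_j-u_j=(1-a_j)^*w_j+a_j^*w_j(1-a_j)$. The Cauchy–Schwarz inequality gives
$$|\langle w_j-u_j,h_j\rangle|\le2\sum_\pm\|h_j^\pm\|^{1/2}\|1-a_j\|_{h_j^\pm}\le2\|1-a_j\|_{|h_j|}.\qquad\square$$

The following Fourier estimate is of the kind used for the metric cotype of Hilbert space [17]. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $t$ be a uniformly distributed matrix in $\mathbb T^{m\times q}$, and let $t^{(j)}$ be obtained from $t$ by resampling row $j$ independently.

**Lemma 2.6.** *Let $F$ be a continuous map from $\mathbb T^{m\times q}$ to a complex Hilbert space. Suppose that $\|F(t+s)-F(t)\|\le\theta$ whenever $\max_{j,r}|s_{jr}|\le m^{-1/2}$. Then*
$$\frac1m\sum_{j=1}^m\mathbb E\|F(t)-F(t^{(j)})\|^2\le7\theta^2 .$$

*Proof.* For $a\in\mathbb Z^{m\times q}$, let $d(a)\le m$ be the number of nonzero rows of $a$. By Parseval's identity, the left side equals $\frac2m\sum_ad(a)\|\hat F(a)\|^2$.

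Put $\sigma=m^{-1/2}$, and let $s$ be uniform on $[-\sigma,\sigma]^{m\times q}$ and independent of $t$. For every integer $l\ne0$,
$$\Big|\frac{\sin l\sigma}{l\sigma}\Big|\le\frac{\sin\sigma}{\sigma}\le e^{-1/(6m)} .$$
A second use of Parseval's identity gives
$$\theta^2\ge\mathbb E\|F(t+s)-F(t)\|^2\ge2\sum_a\big(1-e^{-d(a)/(6m)}\big)\|\hat F(a)\|^2\ge\frac2{7m}\sum_ad(a)\|\hat F(a)\|^2.\qquad\square$$

## 3. Main results

For points $y_1,\dots,y_m$ with mean $\bar y$, define
$$V(y_1,\dots,y_m)=\frac1m\sum_j\langle y_j-\bar y,Ay_j\rangle=\frac1{2m^2}\sum_{j,l}\langle y_j-y_l,Ay_j-Ay_l\rangle .\tag{3.1}$$
This is nonnegative when $A$ is monotone. The key inequality says that many values of $A$ cannot have large disjoint parts unless $V$ is large.

**Proposition 3.1.** *Let $E$ be a $C^*$-space, and let $A:E\to E^*$ be monotone and $(k,\nu)$-Hölder. Let $m\ge2$, let $y_0,\dots,y_m$ have mutual distances at most $D>0$, and let $u_1,\dots,u_m$ be a flat family. Then*
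$$\frac Dm\sum_{j=1}^m\langle u_j,Ay_j-Ay_0\rangle\le\frac12V(y_1,\dots,y_m)+\frac{c_\nu kD^{1+\nu}}{(\log m)^\nu}.$$

*Proof.* Replacing $A$ by $x\mapsto(A(y_0+Dx)-Ay_0)/(kD^\nu)$, we may assume that $k=D=1$, $y_0=0$ and $A0=0$. We proceed in three steps.

**Step 1: A random test point.** Let $q=\lceil\frac\nu8\log_2m\rceil$, so that $2^q\le2m^{\nu/8}$. For $t$ uniform on $\mathbb T^{m\times q}$, put
$$\xi_r=\sum_{j=1}^m(\cos t_{jr})u_j,\qquad X=\frac4q\sum_{r=1}^q\xi_r,\qquad f(t)=A(\bar y+X).$$
Flatness gives $\|\xi_r\|\le1$. Hence $\|X\|\le4$ and $\|f\|\le5$.

Define the weights $\psi_j=\prod_{r=1}^q(1+\cos t_{jr})$. They are independent and satisfy
$$0\le\psi_j\le2^q,\qquad \mathbb E\psi_j=1,\qquad \mathbb E(\psi_jX)=2u_j .$$
By monotonicity, $\langle\bar y+X-y_j,Ay_j\rangle\le\langle\bar y+X-y_j,f\rangle$. Multiply by $\psi_j$, take expectations and average over $j$. With $\bar\psi=\frac1m\sum_j\psi_j$, this gives
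$$\frac2m\sum_j\langle u_j,Ay_j\rangle-V(y_1,\dots,y_m)\le\mathbb E\big(\bar\psi\langle X,f\rangle\big)+\frac1m\sum_j\langle\bar y-y_j,\mathbb E(\psi_jf)\rangle .\tag{3.2}$$

**Step 2: The first term on the right.** The vector $\xi_r$ has mean zero and is independent of $X-\frac4q\xi_r$. Therefore
$$\mathbb E\langle X,f\rangle=\frac4q\sum_r\mathbb E\Big\langle\xi_r,\,A(\bar y+X)-A\big(\bar y+X-\tfrac4q\xi_r\big)\Big\rangle\le4(4/q)^\nu .$$
Moreover, $|\langle X,f\rangle|\le20$. Since $\mathbb E\psi_j^2\le2^q$, independence gives $\mathbb E|\bar\psi-1|\le(2^q/m)^{1/2}$. The first term is thus at most
$$4(4/q)^\nu+20(2^q/m)^{1/2}\le c_\nu(\log m)^{-\nu}.$$

**Step 3: The second term on the right.** Since $\sum_j(\bar y-y_j)=0$, we may subtract $\mathbb Ef$ from each $\mathbb E(\psi_jf)$. The weight $\psi_j$ is independent of $t^{(j)}$, so
$$\mathbb E(\psi_jf)-\mathbb Ef=\mathbb E\big[\psi_j\big(f(t)-f(t^{(j)})\big)\big].$$
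As $\|\bar y-y_j\|\le1$, the second term is at most $\frac{2^q}m\sum_j\mathbb E\|f(t)-f(t^{(j)})\|$.

If every angle changes by at most $m^{-1/2}$, then flatness shows that $X$ changes by at most $4m^{-1/2}$. By Lemma 2.2, the map $F=\Psi(f/5)$ satisfies the hypothesis of Lemma 2.6 with $\theta^2=cm^{-\nu/2}$. That lemma and the second inequality of Lemma 2.2 yield
$$\frac1m\sum_j\mathbb E\|f(t)-f(t^{(j)})\|\le cm^{-\nu/4}.$$
The second term is therefore at most $cm^{-\nu/8}\le c_\nu(\log m)^{-\nu}$. Inserting both estimates in (3.2) proves the proposition. $\square$

We now define the recursion. Let $C$ be a nonempty convex subset of a $C^*$-space, with diameter at most $D>0$. Put
$$\begin{cases}x_0\in C,\qquad \mu_0=0,\\[2pt] \mu_n=\mu_{n-1}+\dfrac{|Ax_n-Ax_0|}{D\sqrt n},& n\ge1,\\[6pt] \phi_n(v,x)=\mu_n\big((v-x)^2\big),& n\ge0,\\[2pt] x_{n+1}\approx\operatorname*{argmin}_{v\in C}\{\langle v,Ax_n\rangle+\phi_n(v,x_n)\},& n\ge0,\\[2pt] z_N=\frac1N(x_1+\dots+x_N).\end{cases}\tag{3.3}$$
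The minimum need not be attained. Given tolerances $\tau_n>0$, the sign $\approx$ means that $x_{n+1}\in C$ and that, for all $v\in C$,
$$\langle x_{n+1}-v,Ax_n\rangle\le\phi_n(v,x_n)-\phi_n(v,x_{n+1})-\phi_n(x_{n+1},x_n)+\tau_n .\tag{3.4}$$
Computing $z_N$ takes $N$ evaluations of $A$.

**Theorem 3.2.** *Let $E$ be a $C^*$-space, and let $A:E\to E^*$ be monotone and $(k,\nu)$-Hölder, where $0<\nu\le1$. Let $C\subset E$ be nonempty and convex with diameter at most $D$, and suppose that $\sum_{n\ge0}\tau_n\le kD^{1+\nu}$. Then recursion (3.3) is well defined, and for every $N\ge2$,*
$$\operatorname{Gap}(z_N)\le R_N:=\sup_{v\in C}\frac1N\sum_{n=1}^N\langle x_n-v,Ax_n\rangle\le\frac{c_\nu kD^{1+\nu}}{(\log N)^\nu}.$$

*Proof.* The first inequality follows from monotonicity. The rest has four steps.

**Step 1: The recursion is well defined.** Let $p(v)=\langle v,Ax_n\rangle+\phi_n(v,x_n)$. This convex quadratic function is bounded below on $C$, and
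$$p(v)=p(x)+p'(x)(v-x)+\phi_n(v,x).$$
Thus (3.4) says that $p'(x_{n+1})(x_{n+1}-v)\le\tau_n$ for all $v\in C$. Suppose that $x\in C$ and $p(x)\le\inf_Cp+\varepsilon^2$, where $0<\varepsilon\le1$. Comparison with $x+\varepsilon(v-x)$ gives
$$p'(x)(x-v)\le\varepsilon(1+\|\mu_n\|D^2).$$
So every sufficiently accurate minimizer satisfies (3.4).

**Step 2: An energy estimate.** The recursion is invariant under replacing $C$, $A$ and $\tau_n$ by $C/D$, $A(D\,\cdot)/(kD^\nu)$ and $\tau_n/(kD^{1+\nu})$. We may therefore assume that $k=D=1$. Put
$$h_n=Ax_n-Ax_0,\qquad w_n=x_n-x_{n+1},\qquad W=\frac1N\sum_{n=1}^N\langle w_n,h_n\rangle .$$
Then $\|h_n\|\le1$, $\|w_n\|\le1$ and $W\le1$. For $v\in C$,
$$\sum_{n=1}^N\big[\phi_n(v,x_n)-\phi_n(v,x_{n+1})\big]\le\sum_{n=1}^N(\phi_n-\phi_{n-1})(v,x_n)\le2\sqrt N .$$
By (3.4) with $n=0$,
$$\sum_{n=1}^N\langle w_n,Ax_n\rangle=NW+\langle x_1-x_{N+1},Ax_0\rangle\le NW+\tau_0 .$$
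Sum (3.4) over $1\le n\le N$, use these two estimates, and take the supremum over $v$. We obtain
$$NR_N+\sum_{n=1}^N\mu_n(w_n^2)\le NW+3\sqrt N .\tag{3.5}$$
The choice $v=z_N$ in the definition of $R_N$ shows that
$$0\le V(x_1,\dots,x_N)\le R_N .\tag{3.6}$$
For $n\le N$ we have $\mu_n\ge N^{-1/2}\sum_{i=1}^n|h_i|$. Hence (3.5) and (3.6) imply
$$\sum_{1\le i<n\le N}|h_i|(w_n^2)\le4N^{3/2}.\tag{3.7}$$

**Step 3: Passing to a random subsequence.** Let $m=\lceil N^{1/8}\rceil$, so that $2\le m\le N$. Choose a uniformly random subset $\{n_1<\dots<n_m\}$ of $\{1,\dots,N\}$. Apply Lemma 2.5 to the $w_{n_j}$ and $h_{n_j}$. Then apply Proposition 3.1 with $y_0=x_0$ and $y_j=x_{n_j}$. This gives
$$\frac1m\sum_j\langle w_{n_j},h_{n_j}\rangle\le\frac12V(x_{n_1},\dots,x_{n_m})+\frac{c_\nu}{(\log m)^\nu}+\frac2m\sum_{j<l}\big(|h_{n_j}|(w_{n_l}^2)\big)^{1/2}.$$
The left side has expectation $W$. By (3.1) and (3.6),
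$$\mathbb E\,V(x_{n_1},\dots,x_{n_m})=\frac{(m-1)N}{m(N-1)}V(x_1,\dots,x_N)\le R_N .$$
By (3.7) and the Cauchy–Schwarz inequality, the last term has expectation at most
$$(m-1)\Big(4N^{3/2}\Big/\tbinom N2\Big)^{1/2}\le4N^{-1/8}.$$
Consequently, $W\le\frac12R_N+c_\nu(\log N)^{-\nu}$.

**Step 4: Conclusion.** By (3.5) and Step 3,
$$R_N\le W+3N^{-1/2}\le\tfrac12R_N+c_\nu(\log N)^{-\nu}.$$
Since $R_N$ is finite, the theorem follows. $\square$

**Remark 3.3.** The proof uses $A$ only within distance $4D$ of $C$. Apart from the tolerances, the recursion does not involve $k$ or $\nu$. If $E=L_\infty$, $C=B_E$ and $A$ takes values in $L_1$, an exact step is given pointwise by
$$x_{n+1}=\max\Big\{-1,\min\Big\{1,\;x_n-\frac{Ax_n}{2\mu_n}\Big\}\Big\},$$
where $0/0=0$ and $a/0=\pm\infty$ according to the sign of $a$.

Proposition 3.1 also has a structural consequence.

**Theorem 3.4.** *Let $E$ be a $C^*$-space, and let $A:E\to E^*$ be monotone and $(k,\nu)$-Hölder. Then $A$ maps bounded sets to relatively weakly compact sets. If $E=c_0$, it maps them to relatively norm compact sets.*

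*Proof.* Let $Y\subset E$ have finite diameter $d$, and suppose that the bounded set $A(Y)$ is not relatively weakly compact. Fix $y_0\in Y$. Lemma 2.3 gives $\varepsilon>0$, points $y_j\in Y$ and pairwise orthogonal $u_j\in B_E$ with $\langle u_j,Ay_j-Ay_0\rangle\ge\varepsilon$.

By (3.1), $V(y_1,\dots,y_m)\le kd^{1+\nu}$. Apply Proposition 3.1 with any $D>d$ and let $m\to\infty$. We get $D\varepsilon\le kd^{1+\nu}$, which is false for large $D$. The last assertion follows from the Schur property of $\ell_1$. $\square$

Monotonicity cannot be omitted. The map $x\mapsto\sum_j\max\{0,\frac12-\|x-e_j\|\}e_j$ is Lipschitz from $c_0$ to $\ell_1$ and sends each $e_j$ to $e_j/2$.

## 4. Lower bounds in nonreflexive spaces

In this section $C=B_E$. A *deterministic method with $N$ evaluations* chooses $x_1,\dots,x_N\in E$, each as an arbitrary function of the preceding values of $A$. It then returns a point of $B_E$.

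We use the resisting oracle scheme of Nemirovski and Yudin [21]; see [7] for smooth convex minimization. The new ingredient is the following monotone map, which conceals later coordinates. A dot denotes the scalar product of $\mathbb R^n$.

**Lemma 4.1.** *Let $n\ge16$ and $\kappa=\log(2n^3)$. There is a monotone map $G:\mathbb R^n\to\mathbb R^n_+$ with the following properties.*

(i) *If $r_j\le0$ for all $j$, then $G(r)=0$.*

(ii) *For $0<\nu<1$, $\|G(r)-G(r')\|_1\le c_\nu\|r-r'\|_\infty^\nu$. Also, $\|G(r)-G(r')\|_1\le c\kappa\|r-r'\|_\infty$.*

(iii) *For each $m\le n$ there is a map $G^m:\mathbb R^m\to\mathbb R^m$ such that $G(r)=(G^m(r_1,\dots,r_m),0,\dots,0)$ whenever $r_j\le r_m-\kappa/(8n)$ for all $j>m$.*

(iv) *If $r_n\ge\kappa/8$, then $r\cdot G(r)\ge\kappa/1024$.*

*Proof.* **Step 1: Construction.** Let $\delta=n^{-3}$ and $\Delta=\{d\in\mathbb R^n_+:\sum_jd_j\le1\}$. For $d\in\Delta$, put
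$$T_j=\sum_{i\ge j}d_i,\qquad s_j=d_j+\delta,\qquad t_j=T_{j+1}+n\delta,\qquad \ell_j=\log\frac{ns_j}{t_j},$$
where $T_{n+1}=0$. Then $|\ell_j|\le\kappa$. Define $S:\Delta\to\mathbb R^n$ by
$$S_j(d)=t_j\ell_j+\kappa d_j+\sum_{i<j}(2\kappa d_i-s_i\ell_i).$$
Note that $S(0)=0$. For $h\in\mathbb R^n$, write $H_j=\sum_{i\ge j}h_i$. Then
$$h\cdot S(d)=\sum_j\ell_j(t_jh_j-s_jH_{j+1})+\kappa\sum_jd_j(h_j+2H_{j+1}).$$
We differentiate with respect to $d$ in the direction $h$. The factor $t_jh_j-s_jH_{j+1}$ has derivative zero, and $\sum_jh_j(h_j+2H_{j+1})=H_1^2$. Hence
$$\begin{aligned}Q_d(h):=h\cdot S'(d)h&=\sum_j\frac{(t_jh_j-s_jH_{j+1})^2}{s_jt_j}+\kappa H_1^2\\&=\sum_j\frac{s_j+t_j}{s_j}h_j^2+\sum_j\frac{s_j}{t_j}H_{j+1}^2+(\kappa-1)H_1^2 .\end{aligned}\tag{4.1}$$
Thus $S$ is continuous and strongly monotone on $\Delta$. Let $G(r)$ be the unique $d\in\Delta$ such that
$$(d'-d)\cdot(S(d)-r)\ge0\qquad\text{for all }d'\in\Delta .\tag{4.2}$$
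Property (i) is immediate. If $d=G(r)$, $d'=G(r')$ and $h=d-d'$, then (4.2) gives
$$h\cdot(r-r')\ge h\cdot(S(d)-S(d'))=\int_0^1Q_{d'+\theta h}(h)\,d\theta\ge0 .\tag{4.3}$$
So $G$ is monotone.

**Step 2: Proof of (ii).** Suppose that $\lambda=\|h\|_1>0$, and note that $\lambda\le2$. Let $p$ be the largest index with $\sum_{j\ge p}|h_j|\ge\lambda/2$. Then also $\sum_{j\le p}|h_j|\ge\lambda/2$.

For $\frac14\le\theta\le\frac34$, coordinate $j$ of $d'+\theta h$ is at least $|h_j|/4$. At this point, therefore, $T_p\ge\lambda/8$, and
$$\sum_{j\le p}\frac{s_j}{s_j+t_j}\le1+\sum_{j\le p}\frac{d_j}{T_j+n\delta}\le2+\log\frac{T_1+n\delta}{T_p+n\delta}\le L,$$
where all quantities are evaluated at $d'+\theta h$ and $L=2+\min\{\log(8/\lambda),\kappa\}$.

By (4.1) and the Cauchy–Schwarz inequality, $Q_{d'+\theta h}(h)\ge\lambda^2/(4L)$ for these $\theta$. Now (4.3) yields
$$\lambda\le8L\|r-r'\|_\infty .$$
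Since $L\le2+\kappa$, the Lipschitz estimate follows. For $\nu<1$ we have $L\le c_\nu\lambda^{1-1/\nu}$ on $(0,2]$, which gives the Hölder estimate.

**Step 3: Proof of (iii).** Let $d$ solve (4.2) with $\Delta$ replaced by the face $\Delta_m=\{d\in\Delta:d_j=0\text{ for }j>m\}$. This solution depends only on $r_1,\dots,r_m$, and it defines $G^m$. For $j>m$ we have $\ell_j=0$, so
$$S_j(d)-S_m(d)=\kappa d_m-\big(d_m+(n+1)\delta\big)\ell_m\ge-(n+1)\delta\kappa\ge-\frac\kappa{8n}.$$
Under the hypothesis of (iii), it follows that $S_j(d)-r_j\ge S_m(d)-r_m$ for $j>m$.

Given $d'\in\Delta$, move all its mass beyond coordinate $m$ to coordinate $m$. This produces a point of $\Delta_m$ and does not increase $d'\cdot(S(d)-r)$. Hence $d$ solves (4.2) on all of $\Delta$.

**Step 4: Proof of (iv).** Let $d=G(r)$. If $T_1<1$, then (4.2) gives
$$\kappa/8\le r_n\le S_n(d)\le3\kappa T_1+2\kappa n\delta .$$
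So $T_1\ge1/32$ in every case. Using (4.2) with $d'=0$, then $S(0)=0$ and (4.1), we get
$$r\cdot d\ge d\cdot S(d)\ge\kappa T_1^2\ge\kappa/1024.\qquad\square$$

**Theorem 4.2.** *For each $\nu\in(0,1]$ there is $b_\nu>0$ with the following property. Let $N\ge15$, and let $E$ be a nonreflexive Banach space, or $\ell_\infty^d$ with $d>N$. For every deterministic method with $N$ evaluations, there is a monotone $(1,\nu)$-Hölder map $A:E\to E^*$, with a zero in $B_E$, for which the output $x$ satisfies*
$$\operatorname{Gap}(x)\ge\begin{cases}b_\nu(\log N)^{-\nu},&0<\nu<1,\\ b_1(\log N)^{-2},&\nu=1.\end{cases}$$

*Proof.* Let $n=N+1$, and denote the output by $x_n$. For $f_1,\dots,f_n\in4B_{E^*}$, define
$$r_j(x)=\kappa\Big(1-\langle x,f_j\rangle-\frac j{4n}\Big),\qquad Ax=-\frac1\Lambda\sum_{j=1}^nG_j(r(x))f_j .$$
The map $A$ is monotone because $G$ is. By Lemma 4.1(ii), it is $(1,\nu)$-Hölder if we take $\Lambda=c_\nu\kappa^\nu$ for $\nu<1$ and $\Lambda=c\kappa^2$ for $\nu=1$, with large enough constants.

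**Step 1: Choice of the functionals.** We choose $f_m$ after seeing $x_m$, in such a way that
$$\langle x_m,f_j\rangle\ge\langle x_m,f_m\rangle-\frac1{8n}\quad(j>m),\qquad\langle x_n,f_n\rangle\le\frac14,\tag{4.4}$$
and some $u\in B_E$ satisfies $\langle u,f_j\rangle=1$ for all $j$.

Suppose that $E$ is nonreflexive. Take $e_i$ and $g_l$ from Lemma 2.4, and let $g$ be a weak\* cluster point of $(g_l)$. Then $\langle e_i,g\rangle=0$ for all $i$. Choose $l_m$ so that $f_m=g_{l_m}-g$ satisfies $|\langle x_i,f_m\rangle|\le1/(16n)$ for all $i\le m$. Then (4.4) holds, and we may take $u=e_i$ for any $i\ge\max_ml_m$.

In $\ell_\infty^d$, choose an unused coordinate at which $|x_m|$ is largest. Let $f_m$ be that coordinate functional, with its sign chosen so that $\langle x_m,f_m\rangle\le0$. Again (4.4) holds, and $u$ is the vector of chosen signs, extended by zero.

**Step 2: The answers.** We answer the query $x_m$ with
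$$-\frac1\Lambda\sum_{j\le m}G^m_j\big(r_1(x_m),\dots,r_m(x_m)\big)f_j ,$$
which involves only $f_1,\dots,f_m$. By (4.4), $r_j(x_m)\le r_m(x_m)-\kappa/(8n)$ for $j>m$. Lemma 4.1(iii) shows that each answer equals $Ax_m$ for the final map $A$. By Lemma 4.1(i), $Au=0$.

**Step 3: The gap.** Put $y=(x_n+u)/2\in B_E$. By (4.4), $r_n(y)\ge\kappa/8$. Since $x_n-y=y-u$ and $G\ge0$, Lemma 4.1(iv) gives
$$\operatorname{Gap}(x_n)\ge\langle y-u,Ay\rangle=\frac1\Lambda\sum_jG_j(r(y))\big(1-\langle y,f_j\rangle\big)\ge\frac{r(y)\cdot G(r(y))}{\kappa\Lambda}\ge\frac1{1024\Lambda}.$$
As $\kappa\le c\log N$, the theorem follows. $\square$

Infinite-dimensional $C^*$-spaces are nonreflexive, so Theorems 3.2 and 4.2 combine as follows.

**Corollary 4.3.** *Let $E$ be an infinite-dimensional $C^*$-space and $N\ge15$. Let $\mathcal E_N(\nu)$ be the infimum, over deterministic methods with $N$ evaluations, of the worst gap on $B_E$ over monotone $(1,\nu)$-Hölder maps $A:E\to E^*$. Then*
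$$\frac{b_\nu}{(\log N)^{\nu}}\le\mathcal E_N(\nu)\le\frac{c_\nu}{(\log N)^{\nu}}\quad(0<\nu<1),\qquad\frac{b_1}{(\log N)^2}\le\mathcal E_N(1)\le\frac c{\log N}.$$

## 5. Applications

We keep the hypotheses of Theorem 3.2 and let $N\ge3$. For $v\in C$ and $0<t\le1$, testing the gap at $z_N+t(v-z_N)$ gives
$$\langle z_N-v,Az_N\rangle\le t^{-1}\operatorname{Gap}(z_N)+kt^\nu D^{1+\nu}.$$
With $t=(\log N)^{-\nu/(1+\nu)}$, we obtain
$$\sup_{v\in C}\langle z_N-v,Az_N\rangle\le\varepsilon_N:=c_\nu kD^{1+\nu}(\log N)^{-\nu^2/(1+\nu)}.\tag{5.1}$$

### 5.1. Approximating a zero of a monotone map

**Theorem 5.1.** *In the setting of Theorem 3.2, suppose that $Au=0$ for some $u$ with $\|u\|\le\rho$, where $\rho>0$. Take $C=2\rho B_E$ and $D=4\rho$. Then $\|Az_N\|\le\varepsilon_N/\rho$.*

*Proof.* By monotonicity, $\langle z_N-u,Az_N\rangle\ge0$. For $\|w\|\le\rho$, inequality (5.1) with $v=u-w$ therefore gives $\langle w,Az_N\rangle\le\varepsilon_N$. $\square$

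### 5.2. Approximating a solution of a complementarity problem

Let $P\subset E$ be a closed convex cone, such as the cone of nonnegative functions or of positive operators. The complementarity problem asks for $u\in P$ such that $Au$ is nonnegative on $P$ and $\langle u,Au\rangle=0$.

**Theorem 5.2.** *In the setting of Theorem 3.2, suppose that this problem has a solution $u$ with $\|u\|\le\rho$, where $\rho>0$. Take $C=P\cap2\rho B_E$ and $D=4\rho$. Then $z_N\in P$, and*
$$|\langle z_N,Az_N\rangle|\le2\varepsilon_N,\qquad\langle w,Az_N\rangle\ge-\frac{\varepsilon_N}\rho\|w\|\quad\text{for all }w\in P .$$

*Proof.* We have $\langle z_N-u,Az_N\rangle\ge\langle z_N-u,Au\rangle\ge0$. For $w\in P\cap\rho B_E$, inequality (5.1) with $v=u+w$ gives $\langle w,Az_N\rangle\ge-\varepsilon_N$. This proves the second assertion. Taking $w=z_N/2$ gives $\langle z_N,Az_N\rangle\ge-2\varepsilon_N$. Taking $v=0$ in (5.1) gives the upper bound. $\square$

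### 5.3. Approximating a saddle point of a convex–concave functional

**Theorem 5.3.** *Let $C_1$ and $C_2$ be nonempty convex subsets of $C^*$-spaces $E_1$ and $E_2$, each of diameter at most $D$. Give $E_1\times E_2$ the maximum norm. Let $f:E_1\times E_2\to\mathbb R$ be convex in the first variable, concave in the second, and Fréchet differentiable with $(k,\nu)$-Hölder derivative. Apply (3.3), with tolerances as in Theorem 3.2, to $A=(\nabla_1f,-\nabla_2f)$ on $C_1\times C_2$. Then $z_N=(z_N^1,z_N^2)$ satisfies*
$$\sup_{b\in C_2}f(z_N^1,b)-\inf_{a\in C_1}f(a,z_N^2)\le\frac{c_\nu kD^{1+\nu}}{(\log N)^\nu}.$$
*In particular, $\inf_{C_1}\sup_{C_2}f=\sup_{C_2}\inf_{C_1}f$, with no compactness assumption on either set.*

*Proof.* The product is a $C^*$-space, and $A$ is monotone and $(k,\nu)$-Hölder. Write $x_n=(x_n^1,x_n^2)$. For $(a,b)\in C_1\times C_2$, convexity and concavity give
$$f(z_N^1,b)-f(a,z_N^2)\le\frac1N\sum_{n=1}^N\big[f(x_n^1,b)-f(a,x_n^2)\big]\le\frac1N\sum_{n=1}^N\langle x_n-(a,b),Ax_n\rangle\le R_N .$$
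Theorem 3.2 completes the proof. $\square$
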